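# Monge Solutions of Multi-Marginal Optimal Transport Problems with Coulomb Cost for Stretched Linear Molecules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for strictly correlated electrons often assume that the position of one electron determines all the others. In two and three dimensions this Monge ansatz can fail. We prove that it is exact for sufficiently stretched linear molecules with any number $N$ of identical one-electron atoms and arbitrary spacing. The atomic density is assumed spherical and supported in the unit ball, where it is a smooth positive function times a nonnegative power of $1-|x|^2$. The required stretching depends on $N$, the geometry and the density. The symmetric optimal plan is unique and is generated by a cyclic diffeomorphism. The result also holds for rectangles, and it persists under small smooth perturbations of the geometry and of each atom. For these densities, global minimizers of the discretization of Hu, Chen and Liu recover the maps, up to relabeling, at first order in the mesh size. For Gaussian or exponential atoms we prove a weaker statement: optimal plans lie on a Lipschitz graph up to a mass that vanishes with the stretching. The geometry matters: for equal isotropic Gaussian atoms on an equilateral triangle in the plane, no limit of optimal plans is induced by homeomorphisms.

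## 1. Introduction

This paper identifies molecular densities for which the multi-marginal optimal transport (MMOT) problem with Coulomb cost is solved by maps. Fix $d\in\{2,3\}$, an integer $N\ge2$, and a density $\rho\ge0$ on $\mathbb R^d$ with integral $N$. A *plan* is a probability measure on $(\mathbb R^d)^N$ whose marginals all equal $\rho/N$. The problem is

$$
\mathcal E(\rho):=\min_{\gamma\ \mathrm{plan}}\int c\,d\gamma,\qquad c(r_1,\dots,r_N):=\sum_{i<j}\frac1{|r_i-r_j|}.\tag{1.1}
$$

It describes the strong-interaction limit of density functional theory [5, 9, 22]. Much of its use in physics rests on *Monge plans*

$$
\gamma=(\mathrm{id},T_2,\dots,T_N)_\#(\rho/N).\tag{1.2}
$$

Hu, Chen and Liu [15] relax (1.2) by taking $r_2,\dots,r_N$ conditionally independent given $r_1$. They discretize the relaxed problem and compute approximate maps for planar densities made of Gaussian bumps. They leave open whether (1.1) has a solution of the assumed form when $d>1$ and $N>2$, and they have no theoretical solution with which to compare their planar maps.

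Their examples suggest the densities studied here:

$$
\rho^R=\sum_{i=1}^N\rho_i(\,\cdot-Ra_i).\tag{1.3}
$$

Each *atom* $\rho_i$ is a probability density. The distinct sites $a=(a_1,\dots,a_N)$ form the *geometry*, and $R$ is the stretching. Stretched hydrogen chains and rectangles, which are standard tests of strong correlation, are modeled in this way.

### 1.1. Background

Optimal maps exist for $N=2$ [5, 9], and for every $N$ on the line [6]. For $d\ge2$ and $N\ge3$, the positive results known to us concern special radial densities [3, 7], or densities built by pushing a measure through maps chosen in advance, as the local lemma of [19] allows. A recent preprint [19] gives, in every dimension $d\ge2$, a smooth three-electron density with no optimal Monge plan.

Conditions on the cost alone, such as those of [13, 18], therefore cannot settle the matter. The local dimension bound of [21] also uses only the cost. The remaining question is which densities admit Monge solutions. We know of no earlier result that covers an open set of densities when $d\ge2$ and $N\ge3$.

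Dissociation has been studied at the level of energies in [4], and for the co-motion function of $\mathrm H_2$ in [23]. The closest work is that of Gerolin, Petrache and Vargas-Jiménez [14]. They prove Monge results for a simplified intermolecular cost that comes from a two-fragment dissociation model. Our results concern the full cost (1.1) at finite $R$.

### 1.2. Contributions

We prove four results.

1. *Exact Monge solutions for an open set of densities, for every $N$.*

   We give a finite-dimensional condition on the geometry and the shapes of the atoms. Under it, for large $R$ and compactly supported atoms with power-law boundary behavior, the symmetric optimal plan is unique and is generated by a diffeomorphism (Theorem 2.2).

2. *Verification of the condition for identical spherical atoms on any line or rectangle.*

   On a line, the transverse couplings between first and second neighbors compete. A hypermetric inequality shows that the alternating pattern wins for every spacing (Theorem 4.1). Rectangles also satisfy the condition, while the planar equilateral triangle does not (Propositions 4.3 and 4.4).

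3. *Deterministic structure, up to small mass, for atoms with tails.*

   For Gaussian or exponential atoms on a line or rectangle, every optimal plan lies on a Lipschitz graph up to a mass that tends to zero as $R\to\infty$ (Theorem 2.4).

4. *Convergence of the discrete maps.*

   For the densities in item 1, global minimizers of the discrete problem of [15] approximate the true maps, up to relabeling, with root-mean-square error $O(h)$ on meshes of size $h$ (Theorem 3.1).

### 1.3. Further Remarks

**Scope.** The threshold for $R$ is not explicit and is not claimed to be uniform in $N$. For atoms with tails we do not prove that an exactly optimal Monge plan exists. We also do not prove that the algorithm of [15] reaches a global minimizer.

**Weak limits.** Plans that converge weakly to a graph may still split the mass at every point. Identifying the limit $R\to\infty$ therefore gives neither item 1 nor item 3. Both require second-order control of the dual potentials.

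**Borrowed ideas.** Perturbation by the implicit function theorem is classical for two marginals [10]. Here the linearization is a degenerate elliptic system. The matrices in Definition 2.1 are dual certificates of the kind used for semidefinite relaxations of synchronization problems [2]. The hypermetric inequality is classical [11, 17].

### 1.4. Outline

Section 2 states the structure theorems, and Section 3 treats the discretization. Section 4 applies the results to particular molecules, and Section 5 concludes. The two longer proofs are in Appendices A and B.

### 1.5. Notations

$B_r$ is the open ball of radius $r$ about $0$ in $\mathbb R^d$, and $B=B_1$. Vectors $x\in(\mathbb R^d)^N$ have blocks $x_i$, and matrices have $d\times d$ blocks $H_{ij}$. An *ordering* of a configuration is any permutation of its points. The total mass of a positive measure $\gamma$ is $|\gamma|$. We identify absolutely continuous measures with their densities, and vector fields with 1-forms. Indices of atoms are read modulo $N$. Constants $C$ may change from line to line.

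## 2. Monge Solutions for Stretched Molecules

### 2.1. Dipole Certificates

For $i\ne j$, the mixed second derivatives of $c$ at $a$ are

$$
A_{ij}:=D^2_{ij}c(a)=\frac{I-3\nu_{ij}\nu_{ij}^\top}{|a_i-a_j|^3},\qquad \nu_{ij}:=\frac{a_i-a_j}{|a_i-a_j|}.
$$

**Definition 2.1.** A *certificate* for $a$ is a symmetric positive semidefinite matrix $H$ with $H_{ij}=A_{ij}$ for all $i\ne j$. The geometry is *locked* by invertible matrices $M_1,\dots,M_N$ if some certificate has

$$
\ker H=\{(M_1x,\dots,M_Nx):x\in\mathbb R^d\}.
$$

Given the $M_i$, the diagonal blocks must be $H_{ii}=-\sum_{j\ne i}A_{ij}M_jM_i^{-1}$. The condition is thus a test on one explicit matrix. Identical spherical atoms call for orthogonal $M_i$.

Every geometry is locked by some matrices, in general not orthogonal. The device is the one used for triples in [19]. Put $H_{ii}=\lambda I$ for $i\ge2$, let $H'=(H_{ij})_{i,j\ge2}$ and $A'=(A_{i1})_{i\ge2}$, and put $H_{11}=A'^\top H'^{-1}A'$. For large $\lambda$ this is a certificate with kernel $\{(x,-H'^{-1}A'x)\}$. The blocks of $\lambda H'^{-1}A'$ tend to the invertible matrices $A_{i1}$, so they are invertible for large $\lambda$.

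We next expand the cost. Let $H$ be any symmetric matrix with off-diagonal blocks $A_{ij}$, and set

$$
P_i(y):=\frac{c(a)}N+\nabla_ic(a)\cdot y+\frac12\langle(D^2_{ii}c(a)-H_{ii})y,y\rangle,\qquad P_i^R(x):=\frac1RP_i\Big(\frac xR\Big).
$$

Let $E(y)$ be $c(a+y)$ minus its second-order Taylor polynomial at $y=0$. By homogeneity,

$$
c(Ra+x)=\sum_iP_i^R(x_i)+R^{-3}S_R(x),\qquad S_R(x):=\tfrac12\langle Hx,x\rangle+R^2E(x/R).\tag{2.1}
$$

Put $\theta_0:=\frac14\min_{i\ne j}|a_i-a_j|$. For $R\ge1$, $\max_i|x_i|\le\theta_0R$ and every $l\ge0$, Taylor's theorem gives

$$
\big|D^l\big(S_R(x)-\tfrac12\langle Hx,x\rangle\big)\big|\le C_l\,(1+|x|^3)/R.\tag{2.2}
$$

The constants are locally uniform in $a$.

### 2.2. Compactly Supported Atoms

Fix a real $\kappa\ge0$ and put $\omega:=(1-|x|^2)^\kappa\mathbf 1_B$. Fix $g_0\in C^\infty(\bar B_2)$ such that $\sigma:=\omega e^{g_0}$ is a probability density. The case $\kappa=0$ includes the uniform ball. For $\kappa>1$ we have $\sqrt\sigma\in H^1(\mathbb R^d)$, as physical densities require. The case $\kappa=2$ includes the ground-state density of a spherical cavity with hard walls.

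**Theorem 2.2 (Exact Monge Solutions).** *Let $a$ be locked by $M_1,\dots,M_N$, and let $s\ge2$ be an integer. There are $n\in\mathbb N$ and $\varepsilon_0>0$ with the following property. Let*

$$
\rho=\sum_i\rho_i(\,\cdot-R\tilde a_i),\qquad\rho_i=(\Phi_i)_\#(\omega e^{g_i}),
$$

*where $R>0$, each $\omega e^{g_i}$ is a probability density, and*

$$
\varepsilon:=\frac1R+\sum_i\Big(|\tilde a_i-a_i|+\|\Phi_i-M_i\|_{C^n(\bar B_2)}+\|g_i-g_0\|_{C^n(\bar B_2)}\Big)\le\varepsilon_0 .
$$

*Put $D_i:=R\tilde a_i+\Phi_i(\bar B)$ and $D:=\bigcup_iD_i$. Then there is a $C^s$ diffeomorphism $F$ of $D$, with $F(D_i)=D_{i+1}$, $F^N=\mathrm{id}$ and $F_\#\rho=\rho$, such that the following hold.*

1. *A plan is optimal for (1.1) if and only if it is concentrated on the orderings of the orbits $(r,F(r),\dots,F^{N-1}(r))$. In particular, (1.2) with $T_i=F^{i-1}$ is optimal, and its symmetrization is the only symmetric optimal plan.*

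2. *On $\Phi_i(\bar B)$, one has $F(R\tilde a_i+x)=R\tilde a_{i+1}+M_{i+1}M_i^{-1}x+O(\varepsilon)$ in the $C^s$ norm.*

3. *Let $\Delta(r):=\min_\pi\sum_{i\ge2}|r_i-F^{\pi(i)-1}(r_1)|^2$, where $\pi$ ranges over the permutations of $\{2,\dots,N\}$. There are $U\in C(D)$ and $C=C(\rho)$ with*
$$
C^{-1}\Delta(r)\le c(r)-\sum_iU(r_i)\le C\Delta(r).\tag{2.3}
$$
*The lower bound holds on $D^N$. The upper bound holds when each $D_i$ contains one point of $r$.*

The atoms may be perturbed independently, and no symmetry is assumed. The main ingredient is the following stability result, proved in Appendix A.

**Proposition 2.3 (Stability of the Diagonal Plan).** *Let $\bar H$ be symmetric positive semidefinite with kernel $\{(x,\dots,x)\}$, and let $s\ge2$. There are $n\ge s$, $\varepsilon_1>0$ and $C$ with the following property. Suppose that the $\sigma_i=\omega e^{g_i}$ are probability densities and that*

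$$
\varepsilon:=\|S-\tfrac12\langle\bar H\cdot,\cdot\rangle\|_{C^n(\bar B_2^N)}+\sum_i\|g_i-g_0\|_{C^n(\bar B_2)}\le\varepsilon_1 .
$$

*Then there are diffeomorphisms $\tau_1=\mathrm{id},\tau_2,\dots,\tau_N$ of $\bar B$ with $(\tau_i)_\#\sigma_1=\sigma_i$ and $\|\tau_i-\mathrm{id}\|_{C^s}\le C\varepsilon$. There are also continuous functions $v_i$ with $|v_i|\le C$ such that, on $\bar B^N$,*

$$
C^{-1}\sum_i|x_i-\tau_i(x_1)|^2\le S(x)-\sum_iv_i(x_i)\le C\sum_i|x_i-\tau_i(x_1)|^2.\tag{2.4}
$$

*Proof of Theorem 2.2.* Let $H$ be the certificate of Definition 2.1. Apply (2.1) at the geometry $\tilde a$, keeping the diagonal blocks of $H$. Put

$$
S(x):=S_R(\Phi_1(x_1),\dots,\Phi_N(x_N)),\qquad\bar H_{ij}:=M_i^\top H_{ij}M_j .
$$

The kernel of $\bar H$ is the diagonal. By (2.2), $S$ is within $C\varepsilon$ of $\frac12\langle\bar H\cdot,\cdot\rangle$ in $C^n$. For small $\varepsilon_0$, Proposition 2.3 applies. We may also assume that the maps $\Psi_i:=R\tilde a_i+\Phi_i$ are bi-Lipschitz diffeomorphisms from $\bar B$ onto $D_i$. The $D_i$ have bounded diameters and mutual distances of order $R$.

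Define

$$
F:=\Psi_{i+1}\circ\tau_{i+1}\circ\tau_i^{-1}\circ\Psi_i^{-1}\ \text{ on }D_i,\qquad U(\Psi_i(x)):=P_i^R(\Phi_i(x))+R^{-3}v_i(x).
$$

Then $F^N=\mathrm{id}$, $F_\#\rho=\rho$ and part 2 hold, and $|U|\le C/R$.

Suppose that $r$ is an ordering of $(\Psi_i(x_i))_i$. Then

$$
c(r)-\sum_iU(r_i)=R^{-3}\Big(S(x)-\sum_iv_i(x_i)\Big).
$$

All maps involved are bi-Lipschitz. Hence $\Delta(r)$ and $\sum_i|x_i-\tau_i(x_1)|^2$ are both comparable to $\sum_{i,j}|\tau_i^{-1}(x_i)-\tau_j^{-1}(x_j)|^2$, and (2.4) gives (2.3).

Any other $r\in D^N$ has two points in one $D_i$. Then $c(r)-\sum_jU(r_j)\ge1/\operatorname{diam}D_i-CN/R$, which is bounded below by a positive constant for small $\varepsilon_0$. Since $\Delta$ is bounded on $D^N$, part 3 follows.

The integral of $\sum_iU(r_i)$ is the same for all plans, and (1.2) with $T_i=F^{i-1}$ is a plan concentrated on $\{\Delta=0\}$. So a plan is optimal exactly when it is concentrated there.

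Finally, sort the points of an optimal plan by atom. The result is a measure on the graph of $(F,\dots,F^{N-1})$ over $D_1$ with first marginal $\rho|_{D_1}$. There is only one such measure, and a symmetric plan is determined by its sorted version. ∎

### 2.3. Atoms with Tails

Let $\gamma$ be a plan for $\rho^R$, with $R$ large. Restrict it to the configurations that have one point in each closed ball of radius $R^{1/4}$ about $Ra_i$, and write that point as $Ra_i+x_i$. We call the resulting measure $\hat\gamma$ in the variable $x$ the *atomic part* of $\gamma$.

**Theorem 2.4 (Structure up to Small Mass).** *Let $\rho_1,\dots,\rho_N$ be bounded continuous probability densities with finite sixth moments. Suppose that some coupling $\gamma_0$ of them is concentrated on the kernel of a certificate $H$. Let $\gamma$ be any optimal plan for $\rho^R$. Then, as $R\to\infty$ and uniformly in the choice of $\gamma$:*

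1. *$\mathcal E(\rho^R)=\sum_i\int P_i^R\rho_i+o(R^{-3})$, and the marginals of $\hat\gamma$ converge to the $\rho_i$ in $L^1$.*

2. *For each $\delta>0$ and all large $R$, there is a compact set $\Gamma$ with $\hat\gamma(\Gamma)\ge1-\delta$ and*
$$
|Hx|\le\delta,\qquad|H(x-x')|\le\delta|x-x'|\qquad\text{for all }x,x'\in\Gamma.\tag{2.5}
$$

The proof is in Appendix B. For small $\delta$, (2.5) says that $\Gamma$ is a $C\delta$-Lipschitz graph over a subset of $\ker H$.

If $a$ is locked by $(M_i)$ and $\rho_i=(M_i)_\#\rho_0$, we can take $\gamma_0=(M_1,\dots,M_N)_\#\rho_0$. Then (2.5) implies $|x-x'|\le C|x_1-x_1'|$. Thus $\Gamma$ is the graph of maps $x_i=T_i(x_1)$, and $T_i-M_iM_1^{-1}$ is $C\delta$-Lipschitz.

For centered Gaussian atoms the hypothesis holds in every geometry, although $\ker H$ may have dimension greater than $d$. To see this, minimize $\sum_{i\ne j}\operatorname{Tr}(A_{ij}\Sigma_{ji})$ over covariance matrices $\Sigma$ with the prescribed diagonal blocks. This semidefinite program and its dual are strictly feasible. Duality gives a certificate with $H\Sigma=0$ at a minimizer $\Sigma$, and we take $\gamma_0=\mathcal N(0,\Sigma)$.

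## 3. Convergence Analysis

Fix $\rho$ as in Theorem 2.2. Partition $D$ into Borel elements $e_1,\dots,e_K$ of positive volume and diameter at most $h$, each contained in one $D_i$. Let $m_j=\int_{e_j}\rho$, and let $c_{jk}$ be the average of $1/|r-r'|$ over $e_j\times e_k$. In the variables $p_{i,jk}=x_{i,jk}|e_k|$, with $2\le i\le N$, the discrete problem of [15] is

$$
\begin{aligned}
\min_{p\ge0}\quad&f(p):=\sum_jm_j\Big(\sum_{i}\sum_kp_{i,jk}c_{jk}+\sum_{i<i'}\sum_{k,l}p_{i,jk}\,p_{i',jl}\,c_{kl}\Big)\\
\text{s.t.}\quad&\sum_kp_{i,jk}=1,\quad\sum_jm_jp_{i,jk}=m_k,\quad p_{i,jj}=0,\quad p_{i,jk}\,p_{i',jk}=0\ \ (i\ne i').
\end{aligned}\tag{3.1}
$$

Choose points $b_j\in e_j$ and define $T_i^K(b_j):=\sum_kp_{i,jk}b_k$. This agrees with the reconstruction in [15] when the $b_j$ are barycenters and the elements have equal volume. Since electrons are indistinguishable, we compare maps up to a relabeling on each element.

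**Theorem 3.1 (Convergence of the Discrete Maps).** *Problem (3.1) is feasible. Let $f_*$ be its minimum. Every feasible $p$ satisfies*

$$
\sum_jm_j\min_\pi\sum_{i=2}^N\big|T_i^K(b_j)-F^{\pi(i)-1}(b_j)\big|^2\le C\big(h^2+f(p)-f_*\big),
$$

*where $C$ depends on $\rho$ but not on the mesh.*

*Proof.* Associate a measure $\gamma_p$ with $p$ as follows. Draw $j$ with probability $m_j/N$. Given $j$, draw $k_2,\dots,k_N$ independently with laws $p_{i,j\cdot}$. Then draw independent uniform points in $e_j,e_{k_2},\dots,e_{k_N}$.

We have $f(p)=N\int c\,d\gamma_p$, and the marginals of $\gamma_p$ do not depend on $p$. Hence $f(p)$ differs from $N\int(c-\sum_iU(r_i))\,d\gamma_p$ by a constant.

Consider $p^\circ_{i,jk}:=m_j^{-1}\int_{e_j\cap F^{1-i}(e_k)}\rho$. It is feasible because $F$ preserves $\rho$ and permutes the atoms cyclically. Under $\gamma_{p^\circ}$ each atom contains one point, and $|r_i-F^{i-1}(r_1)|\le Ch$. Using (2.3) and $f_*\le f(p^\circ)$, we obtain

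$$
\int\Delta\,d\gamma_p\le C\big(h^2+f(p)-f_*\big).\tag{3.2}
$$

For fixed $j$, put $Y_i:=b_{k_i}$, $z_i:=F^{i-1}(b_j)$ and $\eta_j:=\mathbb E\min_\pi\sum_i|Y_i-z_{\pi(i)}|^2$. Moving points within their elements changes $\sqrt\Delta$ by at most $Ch$. So $\sum_jm_j\eta_j$ obeys the bound in (3.2). By Jensen's inequality, it remains to show that

$$
\min_\pi\mathbb E\sum_i|Y_i-z_{\pi(i)}|^2\le C\eta_j.\tag{3.3}
$$

Let $\ell_i$ be the index of the point among $z_2,\dots,z_N$ nearest to $Y_i$, with ties broken by a fixed rule. The $\ell_i$ are independent. The $z_i$ lie in different atoms, so $\ell$ fails to be a permutation with probability at most $C\eta_j$.

Let $\pi(i)$ be a most likely value of $\ell_i$. Its probability is at least $1/N$. If $\pi$ is not a permutation, then $C\eta_j\ge N^{-N}$, and (3.3) holds because $D$ is bounded.

Otherwise, $\ell$ is not a permutation whenever it differs from $\pi$ in exactly one place. Independence then gives $\mathbb P(\ell_i\ne\pi(i))\le CN^N\eta_j$ for each $i$. On the event $\ell=\pi$, the permutation $\pi$ attains the minimum that defines $\eta_j$. The complementary event contributes at most $C\eta_j$. This proves (3.3). ∎

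## 4. Applications to Typical Systems

### 4.1. Linear Molecules

Let $a_i=z_ie$, where $e$ is a unit vector and $z_1<\dots<z_N$. Let $J$ be the orthogonal map that fixes $e$ and equals $-I$ on $e^\perp$.

**Theorem 4.1.** *Every such geometry is locked by $M_i=J^{i-1}$, $1\le i\le N$.*

*Proof.* Write $x_i=t_ie+(-1)^{i-1}y_i$ with $y_i\perp e$, and define

$$
\langle Hx,x\rangle:=\sum_{i<j}\frac{2(t_i-t_j)^2-(-1)^{i+j}|y_i-y_j|^2}{|z_i-z_j|^3}.\tag{4.1}
$$

Its off-diagonal blocks are $|z_i-z_j|^{-3}(I-3ee^\top)=A_{ij}$. The part in $t$ is nonnegative and vanishes only for constant $t$. The part in $y$ splits into coordinates. For real $y_i$, put

$$
Q_q(y):=-\sum_{i<j}(-1)^{i+j}\frac{(y_i-y_j)^2}{|z_i-z_j|^q}.
$$

It suffices to prove that $Q_3(y)>0$ unless $y$ is constant.

*Step 1: $Q_1\ge0$ for any number of sites.* Suppose first that $N$ is odd, so that the signs $\epsilon_i=(-1)^{i-1}$ sum to $1$. For real numbers $w_i$, put $n(u):=\sum_{w_i<u}\epsilon_i$. This is an integer, so

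$$
\sum_{i<j}\epsilon_i\epsilon_j|w_i-w_j|=\int_{\mathbb R}n(u)\big(1-n(u)\big)\,du\le0.\tag{4.2}
$$

Equality holds for $w_i=z_i$, because $n$ then takes only the values $0$ and $1$.

The planar Euclidean norm is a constant multiple of the average length of its projections onto lines. Hence the inequality in (4.2) also holds for points $w_i\in\mathbb R^2$. Take $w_i=(z_i,\lambda y_i)$. The left side becomes $-\frac12\lambda^2Q_1(y)+O(\lambda^4)$, so $Q_1(y)\ge0$.

For even $N$, add a site $z_{N+1}$ with $y_{N+1}=0$ and let $z_{N+1}\to\infty$.

*Step 2: from $Q_1$ to $Q_3$.* For an interval $I$, let $Q_1^I$ be the form $Q_1$ of the sites in $I$. These sites are consecutive, so $Q_1^I\ge0$ by Step 1. Since $\int_r^\infty6(L-r)L^{-4}\,dL=r^{-2}$,

$$
Q_3(y)=\int_0^\infty\!\!\int_{\mathbb R}Q_1^{(u,u+L)}(y)\,du\,\frac{6\,dL}{L^4}.
$$

For each $i<N$, the intervals that contain exactly the sites $z_i$ and $z_{i+1}$ form a set of positive measure. On them the integrand is $(y_i-y_{i+1})^2/(z_{i+1}-z_i)$. Hence $Q_3(y)>0$ unless $y$ is constant. ∎

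**Corollary 4.2 (Stretched Linear Molecules).** *Let all atoms of a linear molecule equal one radial density $\rho_0$.*

1. *If $\rho_0=\omega e^{g_0}$ as in Section 2.2, the conclusions of Theorems 2.2 and 3.1 hold for all large $R$.*

2. *If $\rho_0$ is bounded and continuous with finite sixth moment, the conclusions of Theorem 2.4 hold, and for small $\delta$ the set $\Gamma$ is a Lipschitz graph over $x_1$. Moreover,*
$$
\mathcal E(\rho^R)=\frac{c(a)}R-\frac{2(d-1)}{d\,R^3}\Big(\int|x|^2\rho_0\Big)\sum_{\substack{i<j\\ j-i\ \mathrm{odd}}}\frac1{|z_i-z_j|^3}+o(R^{-3}).
$$

*Proof.* The $M_i$ are orthogonal, so they preserve $\rho_0$. For part 1, take $\tilde a=a$, $\Phi_i=M_i$ and $g_i=g_0$. For part 2, take $\gamma_0=(M_1,\dots,M_N)_\#\rho_0$. With $w_{ij}=|z_i-z_j|^{-3}$, the expansion follows from Theorem 2.4 and the identities

$$
\sum_i\operatorname{Tr}D^2_{ii}c(a)=2(3-d)\sum_{i<j}w_{ij},\qquad\operatorname{Tr}H=2\sum_{i<j}w_{ij}\big(2-(-1)^{i+j}(d-1)\big).\qquad∎
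$$

To leading order, all electrons have the same displacement along the axis, and their transverse displacements alternate in sign.

### 4.2. Planar Molecules

**Proposition 4.3 (Rectangles).** *The vertices of any rectangle are locked by orthogonal matrices. Consequently, Theorems 2.2, 2.4 and 3.1 apply to identical radial atoms as in Corollary 4.2.*

*Proof.* We treat $d=3$. For $d=2$, delete the third coordinate. After scaling, the sites are $(0,0,0)$, $(p,0,0)$, $(p,q,0)$ and $(0,q,0)$, with $p,q>0$ and $p^2+q^2=1$. Take

$$
M_1=I,\quad M_2=\operatorname{Diag}(1,-1,-1),\quad M_3=\operatorname{Diag}(-1,-1,1),\quad M_4=\operatorname{Diag}(-1,1,-1).
$$

The matrices $W_{ij}:=-M_iA_{ij}M_j$ are

$$
W_{12}=W_{34}=p^{-3}\operatorname{Diag}(2,1,1),\qquad W_{14}=W_{23}=q^{-3}\operatorname{Diag}(1,2,1),
$$

$$
W_{13}=W_{24}=\begin{pmatrix}1-3p^2&-3pq&0\\-3pq&1-3q^2&0\\0&0&-1\end{pmatrix}.
$$

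With $x_i=M_iy_i$, the form $\sum_{i<j}\langle W_{ij}(y_i-y_j),y_i-y_j\rangle$ has off-diagonal blocks $A_{ij}$ in the variable $x$.

Expand $(y_i)$ in the four characters of the Klein group $\{M_i\}$. The form becomes block diagonal. The constant character has block $0$. The other three blocks are $8$ times $W_{12}+W_{14}$, $W_{14}+W_{13}$ and $W_{12}+W_{13}$. We must show that these are positive definite.

This is clear for the first. The second has last diagonal entry $q^{-3}-1>0$. Its upper $2\times2$ block, multiplied by $q^3$, has trace $3-q^3>0$ and determinant

$$
(1-q^2)(2+2q^2-3q^3+2q^4)>0 .
$$

The third follows by exchanging the roles of $p$ and $q$. ∎

**Proposition 4.4 (The Equilateral Triangle).** *Let $d=2$ and $N=3$, and place equal isotropic Gaussian atoms on an equilateral triangle. As $R\to\infty$, no weak limit point of the atomic parts of optimal plans is concentrated on a graph $\{(x,T_2(x),T_3(x))\}$ with $T_2,T_3$ homeomorphisms of $\mathbb R^2$. In particular, the triangle is not locked by orthogonal matrices.*

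*Proof.* By scaling, take unit side and unit variance. Let $y_i$ and $t_i$ be the outward radial and counterclockwise tangential components of $x_i$, with the sites numbered counterclockwise. Then

$$
\langle x_i,A_{i,i+1}x_{i+1}\rangle=\tfrac74y_iy_{i+1}-\tfrac54t_it_{i+1}+\tfrac{\sqrt3}4(y_it_{i+1}-t_iy_{i+1}).
$$

Therefore

$$
\langle Hx,x\rangle:=\tfrac74(y_1+y_2+y_3)^2+\tfrac54\sum_i\Big(t_{i+1}-t_{i-1}+\tfrac{\sqrt3}5y_i\Big)^2
$$

defines a certificate. Its kernel is the three-dimensional space given by $y_i=\frac5{\sqrt3}(t_{i-1}-t_{i+1})$.

Take $t$ centered Gaussian with unit variances and all correlations $47/50$. On $\ker H$, each $(y_i,t_i)$ is then a standard Gaussian. So Theorem 2.4 applies, and every limit point is a coupling of standard Gaussians concentrated on $\ker H$.

On $\ker H$, put $\alpha_i:=t_1+t_2+t_3-2t_i$. Then $\alpha_{i\pm1}=t_i\pm\frac{\sqrt3}5y_i$, so $x_i$ and $(\alpha_{i-1},\alpha_{i+1})$ determine each other linearly. Under any such coupling, each pair of the $\alpha_i$ is centered Gaussian, with equal variances and correlation $\varrho=11/14$.

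Suppose that the coupling lies on a graph of homeomorphisms. Gaussians have full support, so the whole graph lies in $\ker H$. On it, $\alpha_3=\varphi(\alpha_1,\alpha_2)$ with $\varphi$ continuous and injective in $\alpha_2$. Hence $\varphi$ is monotone in $\alpha_2$, in a direction independent of $\alpha_1$.

Given $\alpha_1$, the variables $\alpha_2$ and $\alpha_3$ have the same Gaussian law, with mean $\varrho\alpha_1$. It follows that $\alpha_3-\varrho\alpha_1=\pm(\alpha_2-\varrho\alpha_1)$ with a fixed sign. The correlation of $\alpha_2$ and $\alpha_3$ is then $1$ or $2\varrho^2-1$. Neither equals $\varrho$, a contradiction.

If orthogonal matrices locked the triangle, Theorem 2.4 would put every limit point on a graph of orthogonal maps. This proves the last claim. ∎

The three-Gaussian example of [15] has side lengths of about $2.064$, $2.075$ and $2.075$. Its separation is moderate, so Proposition 4.4 does not apply to it directly. It does suggest caution in reading barycentric pictures for that geometry as regular transport maps.

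## 5. Conclusions

The Monge ansatz for the Coulomb cost is exact on an open set of densities for every number of electrons, in the smooth topology of Theorem 2.2. This set contains all sufficiently stretched lines and rectangles of identical spherical atoms of the form $\omega e^{g_0}$. For these systems, the discrete global minimizers of [15] converge to the true maps. The deciding object is a dipole certificate whose kernel has dimension $d$. It remains open whether the threshold for $R$ can be uniform in $N$ for equally spaced chains, and whether the exceptional mass in Theorem 2.4 can be removed for Gaussian chains.

## Appendix A. Proof of Proposition 2.3

We solve for the maps and recover the potentials afterward. This avoids composing unknown potentials with unknown maps, which would lose a derivative.

### A.1. Preliminaries

Let $W^m$ be the space of functions on $B$ whose weak derivatives of order at most $m$ lie in $L^2(\omega\,dx)$.

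Hardy's inequality [20] states that $\int t^{q-2}v^2\le C\int t^q(v^2+|\nabla v|^2)$ on $B$, where $t=1-|x|^2$ and $q>1$. Iterating it gives $W^m\subset H^{m-\lceil\kappa/2\rceil}(B)$. Hence $W^m\subset C^{m-m_0}(\bar B)$ with $m_0:=\lceil\kappa/2\rceil+d$. Fix

$$
m:=2m_0+s,\qquad n:=m+4 .
$$

Let $l\in\{m,m+1\}$. In each term of the Leibniz and chain rules of order at most $l$, at most one differentiated factor carries more than $l/2$ derivatives, and the other factors are bounded. So $W^l$ is a Banach algebra. For the same reason, $(G,v)\mapsto G\circ v$ is a $C^1$ map from $C^{l+2}\times W^l$ to $W^l$, as long as $v(\bar B)$ lies in the interior of the domain of $G$.

Let $\mu$ be the measure on $[\frac12,1]$ with $\mu([r,1])=(1-r^2)^\kappa$ for $\frac12\le r<1$. By Fubini's theorem, for every $l\ge0$,

$$
\|v\|_{W^l}^2\simeq\int\|v\|^2_{H^l(B_r)}\,d\mu(r).\tag{A.1}
$$

Apply Poincaré's inequality on each $B_r$, subtracting the mean $\bar v$ over $B_{1/2}$. Then (A.1) gives $\|v-\bar v\|_{W^0}\le C\|\nabla v\|_{W^0}$.

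Let $\mathcal Z$ be the Banach space of closed 2-forms with coefficients in $W^m$. We claim that

$$
\text{every }\beta\in\mathcal Z\text{ equals }db\text{ for some }b\in(W^{m+1})^d.\tag{A.2}
$$

We use the regularized Poincaré operator $\mathcal R$ of Costabel and McIntosh [8], with centers in $B_{1/4}$. It is a pseudodifferential operator of order $-1$. On a convex domain containing $B_{1/4}$, the form $\mathcal R\beta$ depends only on the restriction of $\beta$ to that domain, and $d\mathcal R\beta=\beta$ if $d\beta=0$.

The balls $B_r$ with $\frac12\le r\le1$ have uniformly bounded extension operators. So $\mathcal R:H^m(B_r)\to H^{m+1}(B_r)$ is bounded uniformly in $r$, and (A.1) gives (A.2).

Finally, define the Banach space

$$
\mathcal X:=\Big\{\xi\in(W^{m+1})^d:\ q(\xi):=\frac{x\cdot\xi}{1-|x|^2}\in W^m\Big\},\qquad\|\xi\|_{\mathcal X}:=\|\xi\|_{W^{m+1}}+\|q(\xi)\|_{W^m}.
$$

For $\xi\in\mathcal X$, we have

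$$
\sigma^{-1}\operatorname{div}(\sigma\xi)=\operatorname{div}\xi-2\kappa q(\xi)+\nabla g_0\cdot\xi\in W^m .
$$

The normal component of $\sigma\xi$ on $\partial B_r$ is $O((1-r)^{\kappa+1})$. Hence integration by parts against functions in $C^1(\bar B)$ produces no boundary term.

### A.2. An Auxiliary Lemma

Let $H':=(\bar H_{ij})_{i,j\ge2}$. It is positive definite, since no nonzero vector of $\ker\bar H$ has $x_1=0$.

**Lemma A.1.** *The operator*

$$
\mathcal L(\xi,\theta):=\Big(d\big((H'\xi)_i\big),\ \sigma^{-1}\operatorname{div}(\sigma\xi_i)+\theta_i\Big)_{i=2}^N
$$

*is an isomorphism from $(\mathcal X\times\mathbb R)^{N-1}$ onto $(\mathcal Z\times W^m)^{N-1}$.*

*Proof.* The operator is bounded, so it suffices to show that it is bijective.

*Injectivity.* Suppose that $\mathcal L(\xi,\theta)=0$. Integrating the second component against $\sigma$ gives $\theta=0$. The first component gives $(H'\xi)_i=\nabla\phi_i$ with $\phi_i\in C^1(\bar B)$. Then

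$$
\int\sigma\langle H'\xi,\xi\rangle=\sum_i\int\sigma\,\xi_i\cdot\nabla\phi_i=0,
$$

so $\xi=0$.

*A weak solution.* Let $(\beta_i,f_i)$ be given. Put $\theta_i:=\int\sigma f_i$, and choose $b_i$ with $db_i=\beta_i$ by (A.2). The Poincaré inequality and the Lax–Milgram theorem give $\phi\in(W^1)^{N-1}$ such that $\xi:=H'^{-1}(\nabla\phi+b)$ satisfies

$$
\int\sigma\,\xi_i\cdot\nabla\psi=-\int\sigma(f_i-\theta_i)\psi\qquad\text{for all }\psi\in W^1\text{ and all }i.\tag{A.3}
$$

It remains to show that $\xi_i\in\mathcal X$. Interior regularity for strongly elliptic systems gives $\phi\in H^{m+2}_{\mathrm{loc}}(B)$.

*Boundary regularity.* Near a boundary point use coordinates $(y,t)$, where $t=1-|x|^2$ and $y$ is a chart for $x/|x|$. Then $\sigma\,dx=t^\kappa j\,dy\,dt$ with $j$ smooth and positive. Put

$$
V_i=(V_i^y,V_i^t):=j\,(\xi_i\cdot\nabla y,\ \xi_i\cdot\nabla t),\qquad\tilde f_i:=j\,(f_i-\theta_i).
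$$

Then $V=\mathcal A\nabla_{y,t}\phi+\tilde b$, where $\mathcal A$ is a smooth positive definite matrix and $\tilde b$ has the regularity of $W^{m+1}$. Equation (A.3) becomes

$$
\int t^\kappa V_i\cdot\nabla_{y,t}\psi=-\int t^\kappa\tilde f_i\psi,\tag{A.4}
$$

where $\psi$ is supported in the chart but need not vanish at $t=0$. All norms below are $L^2(t^\kappa)$ norms on smaller cylinders $Y\times(0,t_0)$.

For $0\le l\le m+1$, consider the statement

$(\mathrm I_l)$: all derivatives of $\nabla_{y,t}\phi$ of total order at most $m+1$, with at most $l$ derivatives in $t$, lie in $L^2(t^\kappa)$.

Translations in $y$ preserve the weight and the class of test functions. The usual difference-quotient argument in $y$, applied $m+1$ times, therefore proves $(\mathrm I_0)$. In its last application, one difference quotient is moved from $\tilde f$ to the test function.

Put $G:=\tilde f-\operatorname{div}_yV^y$. By (A.4), $\int t^\kappa V^t\partial_t\psi=-\int t^\kappa G\psi$, with $\psi$ free at $t=0$. This means that $t^\kappa V^t=\int_0^tu^\kappa G(y,u)\,du$. Therefore

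$$
V^t=t\,\mathcal KG,\qquad\partial_tV^t=G-\kappa\mathcal KG,\qquad\text{where }\ \mathcal KG(y,t):=\int_0^1u^\kappa G(y,ut)\,du.\tag{A.5}
$$

By Minkowski's inequality,

$$
\|\partial_y^\alpha\partial_t^l\mathcal KG\|\le\Big(\int_0^1u^{l+(\kappa-1)/2}du\Big)\|\partial_y^\alpha\partial_t^lG\|\le2\|\partial_y^\alpha\partial_t^lG\|.\tag{A.6}
$$

Assume $(\mathrm I_l)$ with $l\le m$. Then $G$ has all derivatives of total order at most $m$ with at most $l$ derivatives in $t$. By (A.5) and (A.6), so does $\partial_tV^t$. Hence $V^t$ has the derivatives required in $(\mathrm I_{l+1})$. So does $\nabla_y\phi$, because $\partial_t\nabla_y\phi=\nabla_y\partial_t\phi$. The principal block $\mathcal A_{tt}$ is invertible, and

$$
\partial_t\phi=\mathcal A_{tt}^{-1}\big(V^t-\mathcal A_{ty}\nabla_y\phi-\tilde b^t\big).
$$

This proves $(\mathrm I_{l+1})$.

By induction, $\xi\in W^{m+1}$, and $G$ has the regularity of $W^m$. Finally, $V_i^t=-2j\,x\cdot\xi_i$, so $q(\xi_i)=-\mathcal KG_i/(2j)$ in the chart. By (A.6), $q(\xi_i)\in W^m$. ∎

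### A.3. Proof of the Proposition

For small $\xi_i\in\mathcal X$, with $i\ge2$, define

$$
\tau_i(x):=\frac{x+\xi_i(x)}{\sqrt{1+|\xi_i(x)|^2}},\qquad\text{so that}\qquad1-|\tau_i|^2=(1-|x|^2)\,\frac{1-2q(\xi_i)}{1+|\xi_i|^2}.\tag{A.7}
$$

Thus $\tau_i$ maps $B$ into $B$ and $\partial B$ into $\partial B$. It is $C^1$-close to the identity on a convex set, hence injective. Its image $\tau_i(B)$ is open and relatively closed in $B$. So $\tau_i$ is a diffeomorphism of $\bar B$.

Write $\tau=(\mathrm{id},\tau_2,\dots,\tau_N)$. For $i\ge2$, set

$$
\begin{aligned}
\mathcal F_i^1&:=\sum_{\alpha=1}^d d\big((\partial_{x_i^\alpha}S)\circ\tau\big)\wedge d\tau_i^\alpha,\\
\mathcal F_i^2&:=\log\det D\tau_i+\kappa\log\frac{1-2q(\xi_i)}{1+|\xi_i|^2}+g_i\circ\tau_i-g_1+\theta_i .
\end{aligned}
$$

By Section A.1, $\mathcal F$ is a $C^1$ function of the unknowns $(\xi,\theta)$ and the data $(S,g_1,\dots,g_N)\in C^n$, with values in $(\mathcal Z\times W^m)^{N-1}$.

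Take the base point $\xi=0$, $\theta=0$, $S=\frac12\langle\bar H\cdot,\cdot\rangle$ and $g_i=g_0$. There $(\nabla S)\circ\tau=0$, because the diagonal is $\ker\bar H$. Hence $\mathcal F=0$ at the base point, and its derivative in $(\xi,\theta)$ is $\mathcal L$. By Lemma A.1 and the implicit function theorem, $\mathcal F=0$ has a solution of norm at most $C\varepsilon$ when $\varepsilon$ is small. In particular, $\|\tau_i-\mathrm{id}\|_{C^s}\le C\varepsilon$.

By (A.7), the equation $\mathcal F_i^2=0$ reads $(\sigma_i\circ\tau_i)\det D\tau_i=e^{-\theta_i}\sigma_1$. Both densities have mass one. So $\theta_i=0$ and $(\tau_i)_\#\sigma_1=\sigma_i$.

The equation $\mathcal F_i^1=0$ says that the 1-form $(\nabla_iS)\circ\tau\circ\tau_i^{-1}$ has closed pullback under $\tau_i$. The form is therefore closed, and it equals $\nabla v_i$ for some $v_i\in C^2(\bar B)$ with $v_i(0)=0$. Since $(\nabla_iS)\circ\tau$ is $O(\varepsilon)$ in $C^1$, we have $\|v_i\|_{C^2}\le C\varepsilon$.

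Fix $x_1\in\bar B$ and consider

$$
(x_2,\dots,x_N)\mapsto S(x)-\sum_{i\ge2}v_i(x_i)
$$

on the convex set $\bar B^{N-1}$. Its Hessian is $H'+O(\varepsilon)$, and its gradient vanishes at $(\tau_2(x_1),\dots,\tau_N(x_1))$. Let $v_1(x_1)$ be its value at that point. Taylor's formula now gives (2.4). ∎

## Appendix B. Proof of Theorem 2.4

It suffices to argue along an arbitrary sequence $R\to\infty$ with arbitrary optimal plans $\gamma$.

**Step 1: energy bounds.** Let $C_0:=\max_i\sup_{B_{\theta_0}}|P_i|$, and fix $0<\theta\le\theta_0$ with $1/(2\theta)\ge NC_0+1$. Put $G_i:=Ra_i+B_{\theta R}$. Define $U:=P_i^R(\cdot-Ra_i)$ on $G_i$, and $U:=0$ outside these balls. Then $|U|\le C_0/R$. The moment assumption gives

$$
\eta:=\sum_i\int_{|x|\ge\theta R}\rho_i=o(R^{-6}).
$$

Define $\gamma^\theta$ like $\hat\gamma$, using the balls $G_i$. Its $i$-th marginal is at most $\rho_i$ plus a function of mass at most $\eta$ supported in $B_{\theta R}$. In particular, its third moments are bounded.

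There are three kinds of configurations:

- With one point in each ball, $c-\sum_iU(r_i)=R^{-3}S_R$.
- With two points in one ball, $c-\sum_iU(r_i)\ge1/R$.
- The others have a point outside all balls. They have mass at most $\eta$, and $c-\sum_iU(r_i)\ge-NC_0/R$ on them.

Using (2.2), we obtain

$$
\mathcal E(\rho^R)-\int U\rho^R\ge\frac1{2R^3}\int\langle Hx,x\rangle\,d\gamma^\theta+\frac{1-|\gamma^\theta|}R-O(R^{-4}).\tag{B.1}
$$

For an upper bound, keep $\gamma_0$ on $B_{\theta R}^N$. The rest of $\gamma_0$ has mass $\mu\le\eta$ and marginals $\rho_i'\le\rho_i$. If $\mu>0$, replace it by $\mu^{1-N}\bigotimes_i\rho_i'$. Translate by $Ra$ and symmetrize. This gives a plan for $\rho^R$.

A bounded density of mass $\mu$ has Coulomb potential at most $C\mu^{1-1/d}$. So the product part costs at most $C\mu^{1-1/d}=o(R^{-3})$. On the retained part, $Hx=0$. Hence the left side of (B.1) is at most $o(R^{-3})$. It follows that

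$$
\mathcal E(\rho^R)=\int U\rho^R+o(R^{-3}),\qquad|\gamma^\theta|\to1,\qquad\int|Hx|^2\,d\gamma^\theta\to0.\tag{B.2}
$$

The tail bounds give $\int U\rho^R=\sum_i\int P_i^R\rho_i+o(R^{-3})$. The bound on the marginals and $|\gamma^\theta|\to1$ show that the marginals of $\gamma^\theta$ converge to the $\rho_i$ in $L^1$. So do the marginals $\hat\rho_i$ of its restriction $\hat\gamma$. This proves part 1.

**Step 2: local potentials.** Let $Q:=\bar B_{R^{1/4}}$. By (2.2),

$$
\|S_R-\tfrac12\langle H\cdot,\cdot\rangle\|_{C^2(Q^N)}\to0.\tag{B.3}
$$

The measure $\hat\gamma$ minimizes $\int S_R$ among measures with its marginals. Otherwise we could substitute a better measure into $\gamma$, symmetrize, and lower the cost by (2.1).

Duality for continuous costs on compact spaces [16] gives functions $u_i$ on $Q$ with $\sum_iu_i(x_i)\le S_R(x)$, and equality $\hat\gamma$-a.e. By successive conjugation [13], each $u_i$ may be taken to be the infimum of $S_R-\sum_{j\ne i}u_j$ over the other variables. Hence, for large $R$, the function $u_i-\frac\lambda2|\cdot|^2$ is concave with $\lambda:=\|H\|+1$.

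Write $D^2u_i$ for the distributional Hessian, a measure, and $\nabla^2u_i$ for the density of its absolutely continuous part. By Alexandrov's theorem [12], $u_i$ has a second-order expansion with Hessian $\nabla^2u_i$ almost everywhere. The marginals of $\hat\gamma$ are absolutely continuous. So, for $\hat\gamma$-a.e. $x$, minimality of $S_R-\sum_iu_i$ gives

$$
\nabla u_i(x_i)=\nabla_iS_R(x),\qquad Z(x):=D^2S_R(x)-\operatorname{Diag}\big(\nabla^2u_i(x_i)\big)\succeq0.\tag{B.4}
$$

By (B.2)–(B.4), $\int|\nabla u_i|^2\hat\rho_i\to0$. Thus $\nabla u_i\to0$ locally in measure on the open set $\Omega_i:=\{\rho_i>0\}$.

The convergence is in fact locally uniform on points of differentiability. Let $x$ lie in a fixed compact subset of $\Omega_i$, let $p=\nabla u_i(x)\ne0$, and let $r>0$ be small. For large $R$, independently of $x$, the ball of radius $r/2$ about $x-rp/|p|$ contains a point $y$ with $|\nabla u_i(y)|\le r$. Semiconcavity gives $(\nabla u_i(y)-p)\cdot(y-x)\le\lambda|y-x|^2$, and hence $|p|\le(5\lambda+3)r$.

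Consequently, the positive semidefinite measures $\lambda I\,dx-D^2u_i$ converge to $\lambda I\,dx$ in distributions on $\Omega_i$. By positivity, they also converge against $C_c(\Omega_i)$.

**Step 3: strong convergence of the Hessians.** Fix $\epsilon\in(0,1)$. Choose $\chi_i\in C_c(\Omega_i)$ with $0\le\chi_i\le\rho_i$ and $\int\chi_i\ge1-\epsilon$. Put

$$
\gamma':=\prod_i\min\Big\{1,\frac{\chi_i(x_i)}{\hat\rho_i(x_i)}\Big\}\,\hat\gamma .
$$

Its $i$-th marginal is at most $\chi_i$, and $|\gamma'|\ge1-N\epsilon-o(1)$.

Fix $v\in(\mathbb R^d)^N$. The absolutely continuous and singular parts of $\lambda I\,dx-D^2u_i$ are both positive semidefinite. Therefore

$$
\begin{aligned}
\int\langle Zv,v\rangle\,d\gamma'&\le\langle Hv,v\rangle-\lambda|v|^2|\gamma'|+\sum_i\int\chi_i\,\big\langle(\lambda I\,dx-D^2u_i)v_i,v_i\big\rangle+o(1)\\
&\le\langle Hv,v\rangle+\lambda N\epsilon|v|^2+o(1).
\end{aligned}\tag{B.5}
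$$

Summing over an orthonormal basis gives $\int\operatorname{Tr}Z\,d\gamma'\le C+o(1)$, with $C$ independent of $\epsilon$. Since $Z\succeq0$, we have $|Zv|^2\le(\operatorname{Tr}Z)\langle Zv,v\rangle$. For $v\in\ker H$, (B.5) and the Cauchy–Schwarz inequality then give

$$
\int|Zv|\,d\gamma'\le C\sqrt\epsilon\,|v|+o(1).
$$

As $\epsilon$ is arbitrary, $Zv\to0$ in $\hat\gamma$-measure.

For $v\in\ker H$, we have $(Zv)_i=-\nabla^2u_i(x_i)v_i+o(1)$. The projection $v\mapsto v_i$ maps $\ker H$ onto $\mathbb R^d$, because $\gamma_0$ has absolutely continuous marginals. Hence $\nabla^2u_i\to0$ locally in measure on $\Omega_i$.

The singular part of $D^2u_i$ is negative semidefinite. So the total variation in the trace norm is

$$
|D^2u_i|=2\operatorname{Tr}(\nabla^2u_i)_+\,dx-\operatorname{Tr}D^2u_i .
$$

Test this against a nonnegative function in $C_c(\Omega_i)$. The first term tends to zero by bounded convergence, since $(\nabla^2u_i)_+\preceq\lambda I$. The second tends to zero by Step 2. Thus $|D^2u_i|(K)\to0$ for every compact $K\subset\Omega_i$.

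**Step 4: the Lipschitz graph.** Choose compact sets $K_i\subset\Omega_i$ with $\int_{K_i}\rho_i\ge1-\delta/(2N)$, and cutoffs $\zeta_i\in C_c^\infty(\Omega_i)$ equal to $1$ on $K_i$. By Steps 2 and 3, the fields $V_i:=\zeta_i\nabla u_i$ have total variation tending to zero.

We use the Lusin–Lipschitz estimate for functions of bounded variation [1]. For $V\in BV(\mathbb R^d;\mathbb R^d)$ and $t>0$, the field $V$ is $C_dt$-Lipschitz outside a set of measure at most $C_d|DV|(\mathbb R^d)/t$.

Letting $t\to0$ slowly, we obtain sets $E_i\subset K_i$ with $|K_i\setminus E_i|\to0$, on which $\nabla u_i$ is $o(1)$-Lipschitz and uniformly $o(1)$. For large $R$, there is a compact set $\Gamma\subset\prod_iE_i$ on which (B.4) holds and with $\hat\gamma(\Gamma)\ge1-\delta$.

For $x,x'\in\Gamma$, (B.3) and (B.4) give $|Hx|=o(1)$ and

$$
|H(x-x')|\le\sum_i|\nabla u_i(x_i)-\nabla u_i(x_i')|+o(1)|x-x'|=o(1)|x-x'| .
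$$

This proves (2.5). ∎
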